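# Chaotic Optimal Policies in Discounted MDPs with EVaR and Entropic Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted MDPs with an entropic risk (ERM) or entropic value-at-risk (EVaR) objective have optimal policies that are deterministic and Markov. These policies are stationary when risk aversion is weak. One might expect them to settle on a worst-case policy when risk aversion is strong. We show that this fails completely. We give a six-state MDP with a single binary choice whose optimal actions at high risk levels are distributed as independent fair coin flips, under both objectives and for every discount factor. We then determine all distributions that can be forced in this way. They are exactly the stationary processes or, for rational MDPs, the limit-computable stationary processes. The result extends to near-optimal policies with a sharp exponent. If $\Delta$ is the excess of the optimal value over the worst-case value, a stationary policy always loses at most $\Delta$. For any $\kappa>0$, a loss of $O(\Delta^{1+\kappa})$ can force any prescribed stationary process.

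## 1 Introduction

A user of risk-averse reinforcement learning must choose a risk level, and in safety-critical problems that level is high. Its exact value is seldom known. It therefore matters whether the recommended policy stops changing once the level is high enough.

Hau, Petrik, Ghavamzadeh, and Russel [9] introduced the RASR framework, which applies ERM or EVaR jointly to model uncertainty and random dynamics. They prove that both objectives have deterministic Markov optimal policies, which act at time $t$ with an effective risk level $\alpha\gamma^t$. Their infinite-horizon algorithm exploits the low end of this range by switching to a stationary policy. Indeed, a suitable stationary policy is exactly optimal at all small levels [3, 11].

The high end also appears in [9]. Their EVaR grid is anchored at $\alpha=\infty$, where a stationary policy is again optimal, and their experiments sweep down from $\alpha=e^{10}$. With a finite horizon, one policy is optimal at all sufficiently large levels [12]. This suggests that their structural theorem could be strengthened: at high risk levels, the optimal actions might be constant, periodic, or at least statistically simple. We show that none of these holds.

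Our first result, in Section 3, is a six-state MDP whose Bellman equation reduces to a perturbed tent map. Each sequence of $n$ initial actions is optimal for a fraction $2^{-n}$ of all high risk levels, under both ERM and EVaR. The optimal policies of this one MDP are therefore dense in the set of all its deterministic Markov policies.

Our second result, in Section 4, is an exact characterization of the statistics that an MDP can impose on its optimal actions. It also locates the accuracy at which these statistics become unavoidable. Section 5 discusses earlier work, and the appendices contain all proofs.

## 2 Preliminaries

An MDP $(\mathcal S,\mathcal A,r,p,s_0,\gamma)$ has finite state and action sets, $|\mathcal A|\ge2$, and $\gamma\in(0,1)$. When we specify fewer actions in a state, the others are duplicates. A *policy* is a sequence $\pi=(\pi_t)_{t\ge0}$ of maps $\mathcal S\to\mathcal A$. Its return is $\mathfrak R^\pi=\sum_{t\ge0}\gamma^t r(S_t,A_t)$.

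**Risk measures.** For $\alpha>0$ and $\beta\in(0,1)$,
$$
\operatorname{ERM}^\alpha[Y]=-\frac1\alpha\log\mathbb E[e^{-\alpha Y}],\qquad
\operatorname{EVaR}^\beta[Y]=\sup_{\alpha>0}\Big(\operatorname{ERM}^\alpha[Y]+\frac{\log(1-\beta)}\alpha\Big).
$$

**RASR.** When transition models are drawn independently at each step, both objectives depend only on the mean model, and neither randomization nor history helps [9]. We therefore work with a known $p$. Our examples apply to every RASR problem with that mean.

**Dynamic program.** Let $U_s(\alpha)=\min_\pi\mathbb E[e^{-\alpha\mathfrak R^\pi}\mid S_0=s]$. These functions are continuous and satisfy
$$
U_s(\alpha)=\min_a U_{s,a}(\alpha),\qquad U_{s,a}(\alpha)=e^{-\alpha r(s,a)}\sum_{s'}p(s'\mid s,a)\,U_{s'}(\gamma\alpha).\tag{1}
$$
A *greedy* policy, which at time $t$ plays a minimizer at level $\alpha\gamma^t$, is ERM-optimal. See [7, 9] and [3, Theorem 3.1].

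**Accuracy.** We index both objectives by $\ell>0$, with $\alpha=e^\ell$ for ERM and $\beta=1-e^{-\ell}$ for EVaR. The *loss* of a policy is the optimal value minus the value of that policy. Let $\Delta_\ell$ be the optimal value minus the worst-case value $\max_\pi\operatorname{ess\,inf}\mathfrak R^\pi$. A family $(\pi^\ell)$ of policies, measurable in $\ell$, is *$\kappa$-accurate* if its loss is $O(\Delta_\ell^{1+\kappa})$ as $\ell\to\infty$. Optimal families are $\kappa$-accurate for every $\kappa$. The following elementary fact is our baseline.

**Proposition 1.** *In every MDP and under both objectives, $\Delta_\ell\to0$, and a single stationary policy has loss at most $\Delta_\ell$ for all $\ell$. For ERM, $\Delta_\ell=O(\alpha^{-1}\log\alpha)$.*

**Limit laws.** Let $\nu$ be a probability measure on $\mathcal A^{\mathbb N}$, and let $\nu(w)$ be the probability of starting with the word $w=w_0\cdots w_{n-1}$. A family has *limit law* $\nu$ if, for every $w$,
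$$
\lim_{L\to\infty}\frac1L\,\Big|\{\ell\le L:\ \pi^\ell_t(s_0)=w_t\text{ for all }t<n\}\Big|=\nu(w),
$$
where $|\cdot|$ is Lebesgue measure. An MDP *forces $\nu$ at accuracy $\kappa$* if, under each of ERM and EVaR, every $\kappa$-accurate family has limit law $\nu$.

A sequence of actions $(a_k)$ is *generic* for $\nu$ if, for every $w$, the indices $k$ with $(a_k,a_{k-1},\dots,a_{k-n+1})=w$ have density $\nu(w)$. We read backward because the risk level falls as time advances.

## 3 A Six-State MDP with Coin-Flip Policies

We first describe a class of MDPs in which ERM and EVaR can be analyzed together, and then give the example. Proofs are in Appendix B.

### 3.1 Prize MDPs

A *prize MDP* has transient states with reward zero, including $s_0$ and a waiting state $o$. Its other states are absorbing *prizes* $[y]$, $y>0$, with reward $(1-\gamma)y$ per step.

From a transient state, a fair coin decides whether the next state is drawn from a distribution $q(\cdot\mid s,a)$ on transient states or from a distribution $\mu(\cdot\mid s,a)$ on prizes. In state $o$, these are the point masses at $o$ and $[1]$. We require $q_0:=\min_a q(s_0\mid s_0,a)>0$.

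The MDP has *rate* $\theta\in(0,1)$ if the chain driven by $q$ alone avoids $o$ for $t$ steps with probability $O(\theta^t)$, uniformly over policies. Every return has essential infimum zero, so $\Delta_\ell$ is the optimal value.

Write $\alpha=\gamma^{-x}$ and $u_s(x)=2^xU_s(\gamma^{-x})$, and define $u_{s,a}$ likewise. For transient $s$, equation (1) becomes
$$
u_{s,a}(x+1)=\sum_{s'}q(s'\mid s,a)\,u_{s'}(x)+\sum_y\mu([y]\mid s,a)\,u_{[y]}(x),\qquad u_{[y]}(x)=2^xe^{-y\gamma^{-x}}.\tag{2}
$$
The *gap* of action $a$ is $G_a(x)=u_{s_0,a}(x)-u_{s_0}(x)$. The next lemma reduces both objectives to a condition on gaps.

**Lemma 2 (Transfer).** *Consider a prize MDP of rate $\theta$. Let $\lambda,g\in(0,1)$ and $\kappa>0$ satisfy $\theta<\lambda^2$ and $\gamma^\kappa<\min\{g,\lambda^2\}$. Suppose that for almost every $\xi$ in some unit interval there is a sequence $(a_k)$, generic for $\nu$, such that for all large $k$,*
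$$
G_a(x)\ge g^k\quad\text{whenever } a\ne a_k\text{ and }|x-\xi-k|\le\lambda^k.\tag{3}
$$
*Then the MDP forces $\nu$ at accuracy $\kappa$.*

### 3.2 The Example

Table 1 defines a prize MDP whose only decision is between actions 0 and 1 in $s_0$. A policy is thus a binary sequence.

| From | $s_0$ | $s_1$ | $s_2$ | $o$ | $[1]$ | $[2]$ |
|---|---|---|---|---|---|---|
| $s_0$, action 0 | 0.10 | 0 | 0 | 0.4 | 0.5 | 0 |
| $s_0$, action 1 | 0.02 | 0.04 | 0.04 | 0.4 | 0.5 | 0 |
| $s_1$ | 0.06 | 0.04 | 0 | 0.4 | 0 | 0.5 |
| $s_2$ | 0.06 | 0.02 | 0.02 | 0.4 | 0.5 | 0 |
| $o$ | 0 | 0 | 0 | 0.5 | 0.5 | 0 |

*Table 1: Transition probabilities. The prizes $[1]$ and $[2]$ are absorbing.*

**Theorem 3 (Coin Flips).** *For every $\gamma\in(0,1)$, the MDP in Table 1 forces the law of independent fair bits at every accuracy $\kappa$ with $\gamma^\kappa<0.03$. In particular, each of its policies is a pointwise limit of ERM-optimal policies along some sequence $\alpha\to\infty$, and of EVaR-optimal policies along some sequence $\beta\to1$.*

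To see the mechanism, let $\rho=(u_{s_0}-u_{s_1})/(u_{s_2}-u_{s_1})$. One Bellman step applies the tent map $\rho\mapsto\min\{2\rho,2-2\rho\}$, up to a rapidly vanishing perturbation. The optimal action is the branch used. The main work is to show that varying the risk level produces statistically typical orbits.

The example also gives a tight count of optimal policies.

**Corollary 4.** *In the MDP of Table 1, the least number of policies that includes an optimal one at every level $1\le\ell\le L$ is*
$$
\Theta\big(\alpha^{\log2/\log(1/\gamma)}\big)\ \text{ for ERM},\qquad \Theta\big(1/(1-\beta)\big)\ \text{ for EVaR},
$$
*where $\alpha=e^L$ and $\beta=1-e^{-L}$.*

The upper bound simply counts all binary sequences up to the time at which optimal policies become stationary. The corollary says that a constant fraction of them is needed.

## 4 Characterization of Limit Laws

We now determine which laws can be forced. A law $\nu$ is *stationary* if it is invariant under the shift. It is *limit computable* if there is a computable rational-valued function $(i,w)\mapsto\nu_i(w)$ with $\nu_i(w)\to\nu(w)$ for every $w$. Proofs are in Appendix C.

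**Theorem 5 (Characterization).** *Fix $\mathcal A$, $\gamma\in(0,1)$, and $\kappa>0$.*

1. *Some MDP with discount factor $\gamma$ forces $\nu$ at accuracy $\kappa$ if and only if $\nu$ is stationary.*
2. *For rational $\gamma$, some such MDP with rational rewards and probabilities exists if and only if $\nu$ is stationary and limit computable.*

The condition $\kappa>0$ is sharp. By Proposition 1, only a point mass on a constant sequence can be forced at accuracy zero. For ERM, a stationary policy always achieves loss $O(\alpha^{-1}\log\alpha)$, while any improvement of the exponent can require arbitrary stationary behavior.

The construction writes the output of a machine into the gaps. A *stack machine* has a finite control and finitely many stacks over a finite alphabet. In each step it reads the top symbols, changes its control state, and replaces the top of each stack by a word of bounded length. Each control state is labeled by an action, called its *output*. Stacks may be empty or infinite.

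**Lemma 6 (Programming).** *Fix $\gamma$ and a stack machine. There are an integer $D$ and a rational $c\in(0,1)$ with the following property. Let $d\ge1$ be an integer, $m=Dd$, and $\varepsilon=c/m^2$. Given $m$ initial configurations, let $a_{j+im}$ be the output of run $j\in\{0,\dots,m-1\}$ after $i$ steps.*

*Then there are a prize MDP of some rate $\theta<1$, a real $x_1$, and a continuous $\varphi\colon[0,1]\to[0,\infty)$, positive on $(0,1)$, such that for all $k\ge0$, $\xi\in[0,1]$, and $a\neq a_k$,*
$$
G_{a_k}(x_1+k+\xi)=0,\qquad G_a(x_1+k+\xi)\ge\varphi(\xi)\,\varepsilon^{k/d}.
$$
*If $\gamma$ is rational and the initial stacks are finite, the MDP is rational and can be constructed effectively.*

The gaps shrink by a factor $\varepsilon$ only once every $d$ steps. Since $\varepsilon^{1/d}\to1$, this yields every $\kappa>0$. The lemma also shows that one cannot test whether the recommended action settles.

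**Corollary 7.** *Fix a rational $\gamma$. Deciding whether a given first action in a rational MDP is ERM-optimal for all sufficiently large $\alpha$ is $\Sigma^0_2$-complete. The corresponding problem for EVaR and all $\beta$ sufficiently close to one is $\Sigma^0_2$-hard.*

## 5 Related Work

The closest structural results are those of Hau et al. [9] and the ultimate stationarity theorem of Jaquette [11]. Bäuerle, Pitera, and Stettner [3] give a new proof of the latter, analyze small risk levels, and illustrate non-stationary optimal policies. Their companion paper [2] studies stability under the average criterion. For finite horizons, Marthe et al. [12] show that finitely many policies cover all ERM levels, and they compute this *optimality front*. Corollary 4 shows that the infinite-horizon front can be infinite with six states. We know of no earlier description of the limiting statistics of discounted optimal policies at high risk levels.

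Several techniques come from other areas. Balaji et al. [1] simulate counter programs by finite-horizon value iteration, using a common offset to implement subtraction. Smale [17] used a related device to embed arbitrary dynamics in competitive systems. The stack encoding in Lemma 6, including the use of a real number to store an infinite word, is due to Siegelmann and Sontag [15, 16]. Our setting has no terminal time, so the computation must be started by the risk level itself, at almost every phase. It must also survive the maximization over levels in EVaR.

Theorem 3 is close in spirit to Bruin's result on typical orbits in the tent family [4]. Theorem 5 parallels work on the zero-temperature limit of Gibbs measures, which need not exist [6] and whose accumulation sets admit computability characterizations [8]. Repeating one word while the next is being computed follows Hellouin de Menibus and Sablik [10], who characterize limit measures of cellular automata.

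## 6 Conclusion and Future Work

The class of deterministic Markov policies in the RASR existence theorems cannot be replaced by a smaller pointwise closed class, even for one six-state MDP. The laws that an MDP can force at high risk levels are constrained only by stationarity and, for rational data, limit computability.

These results do not conflict with the additive guarantees of [9], because the losses involved vanish as risk aversion grows. Our constructions also use exact equalities among probabilities, and we do not claim that their limit laws survive perturbation. Any finite part does survive. For each $n$, continuity of (1) shows that all $2^n$ initial words remain strictly greedy at suitable levels in a neighborhood of Table 1. Which limit laws occur for almost all transition probabilities with a given support remains open.

## Appendix A. Proofs of Section 2

**Proof of Proposition 1.** The essential infimum of a return is its minimum over paths whose transitions have positive probability. Maximizing it is a discounted game of perfect information, which has a deterministic stationary optimal policy [14]. ERM and EVaR are at least the essential infimum, so this policy loses at most $\Delta_\ell$.

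Let $p_{\min}$ be the least positive transition probability, and let $\triangle r$ be the span of the rewards. Any policy follows its worst path for $T$ steps with probability at least $p_{\min}^T$. Hence
$$
\operatorname{ERM}^\alpha[\mathfrak R^\pi]\le\operatorname{ess\,inf}\mathfrak R^\pi+\frac{\gamma^T\triangle r}{1-\gamma}+\frac{T\log(1/p_{\min})}{\alpha}.
$$
For ERM, take $T=\lceil\log\alpha/\log(1/\gamma)\rceil$. For EVaR, the penalty $-\ell/\alpha$ absorbs the last term once $\ell\ge T\log(1/p_{\min})$, and $T$ is arbitrary. ∎

## Appendix B. Proofs of Section 3

The first lemma locates the ERM level at which an accurate policy operates.

**Lemma 8.** *Fix a prize MDP of rate $\theta$, an objective, and $\kappa>0$. Let $P=\log(1/\gamma)$ for ERM and $P=\log2$ for EVaR. There is an increasing diffeomorphism $X$ of $\mathbb R$ with $X(\ell+P)=X(\ell)+1$ and the following property. If $\ell$ is large and $\pi$ has loss $O(\Delta_\ell^{1+\kappa})$, then, writing $X=X(\ell)$, there is an $x$ with*
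$$
(x-X)^2=O(\theta^X+\gamma^{\kappa X}),\qquad \sup_{t\ge0}\ q_0^t\,G_{\pi_t(s_0)}(x-t)=O(X^{1+\kappa}\gamma^{\kappa X}).
$$
*The constants depend on $\pi$ only through the constant in its loss bound. If $\pi$ is optimal, all these gaps are zero.*

**Proof.** *Step 1: the value.* Define
$$
\omega(\alpha)=-\log\sum_{t\in\mathbb Z}2^{-t}e^{-\alpha\gamma^t}.
$$
This is minus the log-Laplace transform of a positive measure with several atoms in $(0,\infty)$, so $\omega'>0>\omega''$. Also, $\omega(\alpha/\gamma)=\omega(\alpha)+\log2$. Thus $2^xe^{-\omega(\alpha)}$, $\alpha\omega'(\alpha)$, and $-\alpha^2\omega''(\alpha)$ are periodic in $x$ and lie between positive constants.

A prize is entered at time $t\ge1$ with probability $2^{-t}$. Given this time, the prize differs from $[1]$ with probability $O(\theta^t)$. Let $y_{\min}\le1$ be the least prize. Uniformly in $\pi$,
$$
2^x\big|\mathbb E[e^{-\alpha\mathfrak R^\pi}]-e^{-\omega(\alpha)}\big|\le C\theta^x\sum_{t\in\mathbb Z}(2/\theta)^{x-t}e^{-y_{\min}\gamma^{t-x}}.
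$$
The last sum is continuous and periodic in $x$. Therefore, as $x\to\infty$, the function $u_{s_0}$ stays between positive constants and
$$
-\log U_{s_0}(\alpha)=\omega(\alpha)+O(\theta^x).\tag{4}
$$

*Step 2: losses bound gaps.* Let
$$
M_t=\mathbb E\Big[e^{-\alpha\sum_{i<t}\gamma^ir(S_i,A_i)}\,U_{S_t}(\alpha\gamma^t)\Big].
$$
By (1), $M_{t+1}$ is the same expectation with $U_{S_t,A_t}$ in place of $U_{S_t}$. Thus $M_t$ is nondecreasing, starts at $U_{s_0}(\alpha)$, and tends to $\mathbb E[e^{-\alpha\mathfrak R^\pi}]$. The process stays in $s_0$ through time $t$, earning nothing, with probability at least $(q_0/2)^t$. If $\pi$ has ERM loss at most $\delta$ at $\alpha=\gamma^{-x}$, it follows that
$$
q_0^t\,G_{\pi_t(s_0)}(x-t)\le2^x(M_{t+1}-M_t)\le u_{s_0}(x)\,(e^{\alpha\delta}-1).\tag{5}
$$
For ERM, take $x=X=\ell/P$. By (4), $\Delta_\ell=O(X\gamma^X)$, and (5) proves the claim.

*Step 3: EVaR.* The function $\omega(\alpha)-\alpha\omega'(\alpha)$ has positive derivative and gains $\log2$ when $\alpha$ is divided by $\gamma$. Let $\hat\alpha=\gamma^{-X(\ell)}$ be the point where it equals $\ell$. This defines $X$ with the stated periodicity. Integrating $-\omega''\ge c/\alpha^2$ twice from $\hat\alpha$ gives
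$$
\ell+\alpha\omega'(\hat\alpha)-\omega(\alpha)\ge c\,(s-1-\log s),\qquad s=\alpha/\hat\alpha.\tag{6}
$$
Write $\Delta=\Delta_\ell$. Evaluating the supremum in EVaR at $\hat\alpha$ and using (4) gives, for large $\ell$,
$$
\hat\alpha\Delta\ge\hat\alpha\omega'(\hat\alpha)-O(\theta^X)>0.\tag{7}
$$

Let $\pi$ have loss $\delta=O(\Delta^{1+\kappa})$. Since $\Delta\to0$, its EVaR $\Delta-\delta$ is positive for large $\ell$. Its essential infimum is zero, so the supremum defining its EVaR is attained at a finite $\alpha=\gamma^{-x}$. Positivity also gives $\alpha\ge\ell/y_{\max}$, where $y_{\max}$ is the largest prize. Hence $x\to\infty$ with $\ell$, and (4) yields
$$
\alpha(\Delta-\delta)\le\omega(\alpha)-\ell+O(\theta^x).\tag{8}
$$
Combining (6), (7), and (8),
$$
c\,(s-1-\log s)\le O(\theta^x)+s\cdot O(\theta^X+\Delta^\kappa).\tag{9}
$$
The right side is $o(1+s)$, so $s\to1$. Now (6) and (8) give $\alpha(\Delta-\delta)=O(1)$, hence $\Delta=O(\gamma^X)$. Substituting in (9) gives the bound on $(x-X)^2$.

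Finally, the optimal ERM value at $\alpha$ is at most $\Delta+\ell/\alpha$, and that of $\pi$ is $\Delta-\delta+\ell/\alpha$. So $\pi$ has ERM loss at most $\delta$ at $\alpha$, and (5) applies. ∎

**Proof of Lemma 2.** Fix a $\kappa$-accurate family, a word $w$ of length $n$, and a phase $\xi$ satisfying the hypothesis. Consider
$$
\ell_k=X^{-1}(\xi+k)=X^{-1}(\xi)+kP.
$$
Lemma 8 gives a point $x$ with $|x-\xi-k|=o(\lambda^k)$ such that $G_{\pi_t^{\ell_k}(s_0)}(x-t)=o(g^k)$ for all $t<n$. Applying (3) at index $k-t$ shows that $\pi^{\ell_k}_t(s_0)=a_{k-t}$ for all $t<n$ and all large $k$.

Thus $w$ has frequency $\nu(w)$ along the progression $(\ell_k)$. Since $X$ is a diffeomorphism, this holds for almost every starting point in an interval of length $P$. Integrating over starting points and using dominated convergence gives the limit law. ∎

**Proof of Theorem 3.** The MDP has rate $\theta=0.2$. We verify Lemma 2 with $\lambda=0.45$ and $g=0.03$.

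*Step 1: the tent map.* Put $\varepsilon=0.04$ and
$$
z=u_{s_0}-u_{s_1},\qquad h=u_{s_2}-u_{s_1},\qquad f=u_{[1]}-u_{[2]}>0.
$$
Subtracting rows of Table 1 in (2) gives
$$
h(x+1)=\varepsilon h(x)+f(x),\qquad z(x+1)=\varepsilon\min\{2z(x),\,2h(x)-2z(x)\}+f(x).\tag{10}
$$
This recursion is a contraction in the maximum norm, and $z,h$ are bounded on left half-lines. Its solution is therefore the limit of the solutions started from $(0,0)$ in the remote past. The recursion preserves $0\le z\le h$, and
$$
h(x+1)=\sum_{t\ge0}\varepsilon^tf(x-t)>0.
$$
Hence $\rho=z/h\in[0,1]$. Moreover,
$$
u_{s_0,0}(x+1)-u_{s_0,1}(x+1)=4\varepsilon h(x)\big(\rho(x)-\tfrac12\big).\tag{11}
$$

Let $\gamma^{-x_0}=\log2$. The function $f$ increases on $(-\infty,x_0]$, so there $\rho(x+1)\ge f(x)/h(x+1)\ge1-\varepsilon$. For $\xi\in I=[x_0,x_0+1]$, set $\rho_k=\rho(\xi+k)$ and $\sigma_k(\xi)=\mathbf 1[\rho_k>1/2]$. Then $\sigma_k(\xi)=1$ for $k<0$.

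Let $\tau_0(y)=2y$ and $\tau_1(y)=2-2y$. Put
$$
f_j(\xi)=\varepsilon^{-j}f(\xi+j),\qquad C_k=\sum_{j<k}f_j=\varepsilon^{1-k}h(\xi+k).
$$
Then (10) reads
$$
C_{k+1}\rho_{k+1}=C_k\,\tau_{\sigma_k}(\rho_k)+f_k.\tag{12}
$$
As $j\to+\infty$, $f_j$ and its derivatives decay faster than any exponential, uniformly on $I$. As $j\to-\infty$, $f_j=O(50^{j})$.

*Step 2: an equation for the itinerary.* Let $\sigma\in\{0,1\}^{\mathbb N}$, extended by ones to negative indices. Define affine maps
$$
T_k=\tau_{\sigma_0}^{-1}\circ\cdots\circ\tau_{\sigma_{k-1}}^{-1}\quad(k\ge0),\qquad T_k=\tau_1^{|k|}\quad(k<0).
$$
They satisfy $T_{k+1}\circ\tau_{\sigma_k}=T_k$. For $k\ge0$, the sets $T_k[0,1]$ are nested dyadic intervals of length $2^{-k}$. Let $\psi(\sigma)$ be their common point.

Put $b_j(\sigma)=T_{j+1}(1)$. Then $b_{-1}=1$ and $b_{-2}=0$. Also $|b_j|\le2^{|j|}$ for $j<0$, and $b_j\in[0,1]$ for $j\ge0$.

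Take $\sigma=\sigma(\xi)$. Equation (12) expresses $\rho_{k+1}$ as a convex combination, so applying $T_{k+1}$ gives
$$
C_{k+1}T_{k+1}(\rho_{k+1})=C_kT_k(\rho_k)+f_kb_k.
$$
Since $C_kT_k(\rho_k)\to0$ as $k\to-\infty$, summing yields
$$
T_k(\rho_k)=\frac{1}{C_k}\sum_{j<k}f_jb_j.\tag{13}
$$
Letting $k\to\infty$, we obtain
$$
\psi(\sigma(\xi))=\phi_{\sigma(\xi)}(\xi),\qquad\text{where}\quad\phi_\sigma(\xi)=\frac{\sum_{j\in\mathbb Z}f_j(\xi)\,b_j(\sigma)}{\sum_{j\in\mathbb Z}f_j(\xi)}.\tag{14}
$$

Suppose $\sigma$ and $\tilde\sigma$ share their first $n$ entries. Their coefficients $b_j$ then agree for $j<n$ and differ by at most $2^{-n}$ for $j\ge n$. Hence, on $I$,
$$
|\phi_\sigma-\phi_{\tilde\sigma}|\le2^{-n},\qquad|\phi_\sigma'-\phi'_{\tilde\sigma}|\le\delta_n:=\sum_{j\ge n}\max_I\big|(f_j/C_\infty)'\big|,\tag{15}
$$
and $\delta_n$ decays faster than any exponential.

*Step 3: no $\phi_\sigma$ is constant.* With $\alpha=\gamma^{-\xi}$,
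$$
f_j=2^\xi\,50^j\big(e^{-\alpha\gamma^{-j}}-e^{-2\alpha\gamma^{-j}}\big).
$$
After canceling $2^\xi$, the series in (14) converge locally uniformly on $\operatorname{Re}\alpha>0$, uniformly in $\sigma$. So each $\phi_\sigma$ is real analytic, and its derivatives are jointly continuous in $(\sigma,\xi)$.

Suppose $\phi_\sigma\equiv b$. The signed measure with an atom of mass $50^j(b_j-b)$ at each $\gamma^{-j}$ then has the same Laplace transform as its image under doubling. It is therefore invariant under doubling. A nonzero atom at $y$ would recur at $y/2,y/4,\dots$, which is impossible because the measure has finite variation near zero. So all $b_j$ equal $b$, contradicting $b_{-1}\ne b_{-2}$.

*Step 4: critical phases are negligible.* The set
$$
Z=\{\xi\in I:\ \phi_\sigma'(\xi)=0\text{ for some }\sigma\}
$$
is compact. We use the following sublevel estimate [5]: if $|F^{(i)}|\ge c>0$ on an interval and $i\ge1$, then the part of that interval where $|F|\le\delta$ has measure at most $K_i(\delta/c)^{1/i}$, with $K_i$ depending only on $i$.

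By Step 3 and compactness, finitely many product neighborhoods cover $\{0,1\}^{\mathbb N}\times I$, on each of which some fixed derivative of $\phi_\sigma$ of positive order is bounded away from zero. Hence there are $C$ and $N$ such that, for all $\sigma$ and all small $\delta$,
$$
|\{\xi\in I:|\phi'_\sigma(\xi)|\le\delta\}|\le C\delta^{1/N}.
$$
Choose one $\sigma$ for each prefix of length $n$. By (15), $|Z|\le2^nC\delta_n^{1/N}$, which tends to zero. So $|Z|=0$.

*Step 5: almost all itineraries are typical.* On a compact interval $J\subset I\setminus Z$, we have $|\phi'_\sigma|\ge c_J>0$ for all $\sigma$. Suppose the itineraries $\sigma,\tilde\sigma$ of $\xi,\tilde\xi\in J$ share their first $n$ entries. By (14) and (15),
$$
c_J|\xi-\tilde\xi|\le|\phi_\sigma(\xi)-\phi_\sigma(\tilde\xi)|\le|\psi(\sigma)-\psi(\tilde\sigma)|+2^{-n}\le2^{1-n}.\tag{16}
$$
The image of Lebesgue measure on $J$ under $\xi\mapsto\sigma(\xi)$ is thus at most $2/c_J$ times the fair-coin measure. Countably many such $J$ cover almost all of $I$. Every almost-sure property of fair coins therefore holds for $\sigma(\xi)$ at almost every $\xi$.

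We use two such properties. First, $a_k=\sigma_{k-1}$ is generic for the fair-coin law. Second, $y_k=T_k^{-1}(\psi(\sigma))$ is uniform on $[0,1]$ under fair coins. By Borel–Cantelli, $|y_k-1/2|\ge k^{-2}$ for all large $k$. Comparing (13) with (14),
$$
|\rho_k-y_k|\le2^k\sum_{j\ge k}f_j/C_\infty,
$$
which decays faster than any exponential. So $|\rho_k-1/2|\ge k^{-2}/2$ for all large $k$.

*Step 6: the gaps.* By (13) with $k=0$, $\rho$ is Lipschitz on $I$. The weights $f_k/C_{k+1}$ in (12) have uniformly bounded derivatives for $k\ge0$. The Lipschitz constants $L_k$ of $\rho$ on $I+k$ therefore satisfy $L_{k+1}\le2L_k+O(1)$, so $L_k=O(2^k)$.

If $|x-\xi-k|\le0.45^k$, then $\rho(x-1)=\rho_{k-1}+O(0.9^k)$, while $h(x-1)=\Theta(0.04^k)$. By (11), the action other than $a_k$ has gap $\Omega(0.04^kk^{-2})$. This exceeds $0.03^k$ for large $k$, so Lemma 2 applies.

Every finite word has positive limiting frequency, which gives the last assertion. ∎

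**Proof of Corollary 4.** Both expressions are $\Theta(2^{X(L)})$.

For the upper bound, each objective has an optimal policy that is greedy at some $x\le X(L)+O(1)$. For large $\ell$ this follows from the proof of Lemma 8. For bounded $\ell$, the optimal EVaR is bounded away from zero, while the optimal ERM tends to zero as $\alpha\to\infty$, so the maximizing levels are bounded. By (11) and Step 1 above, the greedy policy plays action 1 at all times $t\ge x-x_0$. There are $O(2^{X(L)})$ such policies.

For the lower bound, fix a nondegenerate interval $J$ as in Step 5. Choose $k_0$ and a set $E\subset J$ of positive measure on which (3) holds for all $k\ge k_0$. Let $k$ be large and $\xi\in E$. By Lemma 8, every optimal policy at $\ell=X^{-1}(\xi+k)$ plays $a_{k-t}(\xi)$ at every time $t\le k-k_0$. By (16), one policy can serve only a set of phases of measure $O(2^{k_0-k})$. Taking $k=X(L)-O(1)$ gives the bound. ∎

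## Appendix C. Proofs of Section 4

**Proof of Lemma 6.** *Step 1: one machine step.* Following [16], encode a stack $b_1b_2\cdots$ over $\{0,\dots,K-1\}$ by
$$
y=\sum_i(2b_i+1)(2K)^{-i}\in[0,1].
$$
The expression $(2Ky-2b)_+-(2Ky-2b-1)_+$ is the indicator that the stack is nonempty with top symbol at least $b$. A conjunction of $n$ indicators is the positive part of their sum minus $n-1$.

With the control state in one-hot form, we can thus compute the indicator $\iota$ of each transition rule. Under a given rule, a new stack code is an affine function $l(y)$ of the old one. For a large constant $M$, the new code is the sum over all rules of $(l(y)-M(1-\iota))_+$.

Append a coordinate equal to one and use it in place of all constants. One step of the machine is then a positively homogeneous map $F$. Since $v_+=-\min\{0,-v\}$, this map is a composition of some number $D$ of layers, in which each coordinate is the minimum of two linear forms. Let $\zeta_0,\dots,\zeta_{m-1}$ encode the initial configurations.

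*Step 2: networks inside a prize MDP.* Consider nodes $1,\dots,N$, each with two options $a$. Option $a$ of node $i$ has real weights $W_{iaj}$ and an input
$$
\chi_{ia}(x)=\sum_yV_{iay}\,u_{[y]}(x-1),\qquad\sum_yV_{iay}=0.
$$

Create transient states $0,1,\dots,N$, where $0$ is a reference state. Precede each by a corridor of $d-1$ states that $q$ traverses deterministically and whose prize is $[1]$. The *entrance* of state $i$ is the start of its corridor, or $i$ itself if $d=1$.

In state $0$, let $q$ put mass $1/2$ on $o$ and $1/(2N+2)$ on each entrance, and let $\mu$ be uniform. For option $a$ in state $i\ge1$, modify these distributions as follows:

- For each $j\ge1$, move signed mass $\varepsilon W_{iaj}$ from entrance $0$ to entrance $j$.
- For each prize, add $\varepsilon V_{iay}$ to $\mu([y])$.

These are probability distributions if $\varepsilon\sum_j|W_{iaj}|\le1/(2N+2)$ and each $\varepsilon|V_{iay}|$ is at most the reciprocal of the number of prizes. By (2), the differences $z_i=u_i-u_0$ satisfy
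$$
z_i(x)=\varepsilon\min_a\Big\{\sum_jW_{iaj}\,z_j(x-d)+\chi_{ia}(x)\Big\}.\tag{17}
$$
This system is a contraction, so it has only one solution that is bounded on left half-lines.

*Step 3: starting the runs.* Use the prizes $[\gamma^j]$, $[2\gamma^j]$, and $[3\gamma^j]$ for $0\le j\le m$. Put
$$
\chi_j(x)=\big(u_{[\gamma^j]}-3u_{[2\gamma^j]}+2u_{[3\gamma^j]}\big)(x-1)=2^{x-1}v(1-v)(1-2v),
$$
where $v=\exp(-\gamma^{j+1-x})$. This has the sign of $x-\bar x-j$, where $\gamma^{1-\bar x}=\log2$.

For each $j<m$, one node takes the minimum of the inputs $\chi_j$ and $-\chi_{j+1}$. A second node takes the minimum of zero and minus the first. Next, add a copy of the $D$ layers of $F$, closed into a cycle. Feed the second node into the last layer with weights $-\zeta_j$. By (17) and homogeneity, the vector $Z_j$ of that layer satisfies
$$
Z_j(x)=\varepsilon^DF\big(Z_j(x-m)\big)+e_j(x)\,\zeta_j,\qquad e_j(x)=\varepsilon^3\big(\min\{\chi_j,-\chi_{j+1}\}\big)_+(x-2d).
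$$
The pulse $e_j$ is continuous and is positive exactly on $(\bar x+2d+j,\ \bar x+2d+j+1)$. This open interval has length one, so it meets each progression of step $m$ at most once. By uniqueness,
$$
Z_j(x+im)=\varepsilon^{Di}e_j(x)\,F^i(\zeta_j)
$$
for $x$ in the interval and $i\ge0$, and $Z_j$ vanishes elsewhere.

*Step 4: reading the output.* For each action $a$, add a linear node $O_a$. It has weight $-1$ on every coordinate of every $Z_j$ that represents a control state with output $a$. In $s_0$, let action $a$ have prize $[1]$, and let $q$ put mass $1/2$ on $s_0$ and $1/2$ on the state $O_a$. Then
$$
u_{s_0,a}(x)-u_{s_0,a'}(x)=\tfrac12\big(z_{O_a}-z_{O_{a'}}\big)(x-1).
$$
Set $x_1=\bar x+3d+1$. At $x=x_1+k+\xi$ with $k=j+im$, action $a_k$ has gap zero. Every other action has gap
$$
\tfrac12\,\varepsilon^{Di+1}e_j(\bar x+2d+j+\xi).
$$
Since $Di\le k/d$, we may take $\varphi(\xi)=\frac\varepsilon2\min_je_j(\bar x+2d+j+\xi)$.

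There are $O(m)$ nodes and prizes, $\sum_j|W_{iaj}|=O(m)$, and $|V_{iay}|\le3$. The constants depend only on the machine, so $\varepsilon=c/m^2$ is admissible for a small rational $c$. From any transient state, the chain driven by $q$ reaches $o$ within $d+1$ steps with probability at least $1/4$. This gives a rate $\theta<1$. Finite stacks have rational codes, which proves the last claim. ∎

**Proof of Theorem 5.** *Necessity.* Suppose an MDP forces $\nu$. Break ties in (1) by a fixed order on actions, and let $a(\alpha)$ be the action selected in $s_0$. The greedy policies form a measurable ERM-optimal family, so their limit law is $\nu$. At time $t$ they play $a(e^\ell\gamma^t)$. Shifting time only translates $\ell$, so $\nu$ is stationary.

Orders that put an action first or last give it the same limiting frequency. Hence the levels with a tie in $s_0$ have density zero. Let $E_w$ be the set of $\ell$ such that, for all $t<n$, the letter $w_t$ is the unique minimizer in $s_0$ at level $e^\ell\gamma^t$. This set is open and has density $\nu(w)$.

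For a rational MDP, truncating the horizon computes each $U_{s,a}$ to any precision, uniformly on compact sets. So $|E_w\cap[0,L]|/L$ can be computably approximated from below. Given $i$ and $n$, search over integers $L\ge i$ and approximation stages until these lower bounds, summed over $w\in\mathcal A^n$, exceed $1-1/i$. The search ends because the densities sum to one. The sets $E_w$ are disjoint, so each bound is within $1/i$ of $|E_w\cap[0,L]|/L$. The bounds therefore converge to $\nu(w)$ as $i\to\infty$.

*A generic sequence.* Let $\nu$ be stationary. Measures on periodic orbits are weakly dense among stationary measures [13]. So there are words $v_i$ such that the backward word frequencies $\operatorname{fr}(v_i,w)$ of $v_iv_iv_i\cdots$ converge to $\nu(w)$ for every $w$.

If $\nu$ is limit computable, the $v_i$ can be computed. Clip $\nu_i$ to $[0,1]$, and choose $v_i$ among words of length at most $i$ to minimize
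$$
\sum_{|w|\le i}(2|\mathcal A|)^{-|w|}\,\big|\operatorname{fr}(v_i,w)-\nu_i(w)\big|.
$$
By dominated convergence, this criterion converges, uniformly in the candidate word, to the corresponding infinite sum with $\nu$ in place of $\nu_i$. That sum has infimum zero, so the minimizers have the required property.

Replacing each $v_i$ by a power, we may assume that $|v_i|\ge i$ and that a given $m$ divides $|v_i|$. Any concatenation
$$
v_1^{N_1}v_2^{N_2}\cdots\qquad\text{with}\quad N_i|v_i|\ge i\,|v_{i+1}|\tag{18}
$$
is generic for $\nu$. Indeed, each complete copy of $v_i$ contributes $|v_i|\operatorname{fr}(v_i,w)+O(|w|)$ occurrences of $w$. A final incomplete copy is a vanishing fraction of any long prefix.

*The machine.* We need one machine, independent of $m$, whose $m$ interleaved runs produce a generic sequence.

For part 1, the machine pops and outputs one letter per step. Run $j$ starts with the letters in positions $j,j+m,j+2m,\dots$ of (18), the first in its control and the rest on its stack.

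For part 2, we use a multitape Turing machine. A stack machine simulates it step for step, with two stacks per tape. The input of run $j$ is a binary mask of length $m$ with a single one in position $j$.

In stage $i$, the run repeatedly outputs the letters of $v_i$ in positions congruent to $j$ modulo $m$, one per step. It keeps two copies of this subword and rewinds one while reading the other. Meanwhile, on other tapes, it computes $v_{i+1}$, idles for $i|v_{i+1}|$ steps, and prepares two copies of the next subword. It changes stage at the end of the current pass. Stage zero repeats one fixed letter.

To extract a subword, the machine scans each block of $m$ letters in full alongside the mask. Its timing is therefore independent of $j$, and all runs change stage together. Up to a finite prefix, their interleaved output has the form (18).

*Sufficiency.* Apply Lemma 6 with $d$ so large that $\varepsilon^{1/d}=(c/(Dd)^2)^{1/d}>\gamma^\kappa$. Choose $g$ strictly between these two numbers. Then choose $\lambda<1$ with $\lambda^2>\max\{\theta,\gamma^\kappa\}$. Since $\varphi$ is continuous and positive on $(0,1)$, condition (3) holds for every phase in $(x_1,x_1+1)$ and all large $k$. Lemma 2 completes the proof. ∎

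**Proof of Corollary 7.** Strict suboptimality of an action at a rational $\alpha$ is semidecidable, and by continuity it suffices to test rational levels. The ERM problem is therefore in $\Sigma_2^0$.

Deciding whether a given computably enumerable set is finite is $\Sigma_2^0$-complete [18]. Take a machine that outputs action 1 in steps where it enumerates a new element, and action 0 otherwise. Apply Lemma 6 with $d=1$ and identical initial configurations.

If the set is finite, action 0 is ERM-optimal at all large levels. It is also EVaR-optimal for all large $\ell$. Indeed, the maximizing ERM level tends to infinity, and any greedy policy at that level is EVaR-optimal.

If the set is infinite, then $a_k=1$ for infinitely many $k$. For large such $k$, Lemmas 6 and 8 show that every optimal policy at $\ell=X^{-1}(x_1+k+1/2)$ starts with action 1, under either objective. ∎
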